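# On the price of decreasing weights: posterior limits and exponentially slow sampling in geometric and negative binomial mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models based on the geometric process and its negative binomial extensions have decreasing weights governed by a single parameter $p$. The ordering is meant to identify the components and to improve the convergence of posterior samplers. We examine both aims when the data come from a finite Gaussian mixture with at least two components. For a known covariance, the posterior of $p$ converges to the largest value $p^*$ at which the weights can be grouped into the true proportions. The number of clusters is then asymptotic to $\log n/|\log(1-p^*)|$. For a known covariance, or unknown covariances and bounded means, the standard Gibbs sampler has mixing time at least $e^{cn}$, even with label-swapping moves. When started from the prior, it stays for that long near any prescribed small value of $p$ with probability bounded away from zero, while fitting the density well. For two univariate components with known variance, geometric weights and a compactly supported base measure, even a start from the exact posterior fails. The chain then remains in a set of vanishing posterior probability for $\exp(n^{1-\delta})$ steps, for every $\delta>0$.

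## 1 Introduction

Bayesian nonparametric mixtures are used both to estimate densities and to describe the groups that make up a population. They take the form

$$f_G(y)=\int\kappa(y;x)\,G(dx),\qquad G=\sum_{j\ge1}w_j\delta_{x_j},\tag{1}$$

where the atoms $x_j$ are independent and identically distributed (iid) from a base measure $\nu_0$, independently of the weights. In the stick-breaking form of the Dirichlet process the weights decrease only on average. The posterior therefore has several modes, and samplers need special moves to pass between them [Papaspiliopoulos and Roberts, 2008].

Fuentes-García et al. [2010] proposed the geometric weights $w_j=p(1-p)^{j-1}$, which decrease surely; see also Mena and Walker [2015] and Hatjispyros et al. [2023]. De Blasi et al. [2020] embedded them, as the case $s=2$, in the negative binomial family

$$w_j(p)=\sum_{r\ge j}\frac{\pi(r;s,p)}{r},\qquad \pi(r;s,p)=\binom{r+s-2}{r-1}p^s(1-p)^{r-1}.\tag{2}$$

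They argued that ordered weights reduce multimodality and thereby improve the convergence of the Gibbs sampler. They also suggested that a suitable decay brings the fitted weights close to the true proportions. Their evidence came from simulations, and their asymptotic results, like those of De Blasi et al. [2022], concern the prior number of clusters.

More is known for other priors. Miller and Harrison [2014] showed that Dirichlet process mixtures are inconsistent for the number of components. Nevertheless, Ascolani [2026] proved that, for finite location mixtures, their leading weights converge to the true proportions and their marginal likelihood ratio decays at most polynomially. Rousseau and Mengersen [2011] studied the weights of overfitted finite mixtures.

On the computational side, Gibbs samplers for finite mixtures rarely move between relabelled copies of a mode [Celeux et al., 2000], which does not affect label-invariant summaries. Tosh and Dasgupta [2014] proved lower bounds on the mixing time over partitions for specially constructed data sets. We know of no earlier result on the posterior limit of $p$, or on mixing times, for the models (2).

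We obtain three results for data from a finite Gaussian mixture with $k\ge2$ components. No separation of the components is assumed.

1. For a known covariance, we find the posterior limits of $p$, the cluster frequencies and the normalized number of clusters, together with the leading term of the log marginal likelihood (Theorem 1).
2. For a known covariance, or unknown covariances and bounded means, a broad class of samplers needs exponential time to mix (Theorem 2). The trapping states differ in $p$ and in the cluster sizes, so relabelling the output cannot repair the error.
3. In a univariate two-component location model with geometric weights, the bulk of the posterior splits into a diverging number of modes, and a stationary chain explores only one (Theorem 3).

All three have the same cause. A good fit requires the weights to add up, block by block, to the true proportions, and the solutions of this problem cannot be deformed continuously into one another.

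Section 2 describes these solutions and collects two lemmas. Section 3 treats the posterior, and Sections 4 and 5 treat the samplers. Section 6 concludes. An identifiability argument is given in the Appendix.

## 2 Feasible values of the weight parameter

The observations $y_1,\dots,y_n\in\mathbb R^D$ are iid from $f_0=f_{G_0}$, where

$$G_0=\sum_{h=1}^k a_h\delta_{\theta_h},\qquad k\ge2,$$

the $a_h$ are positive and the $\theta_h$ are distinct. Model (1)–(2) is fitted with a fixed $s\ge1$ and a continuous positive prior density for $p$ on $(0,1)$. We consider two kernels.

**(L)** $\kappa(y;x)=N(y;x,I_D)$. The base measure has a bounded density, which is bounded away from zero near each $\theta_h$.

**(LS)** $\kappa(y;x)=N(y;\mu,\Sigma)$ with $x=(\mu,\Sigma)$, where $\mu$ lies in a fixed compact set and $\Sigma$ is any positive definite matrix. The base measure charges every neighborhood of each $\theta_h$.

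The membership variable $d_i$ is the index of the atom that generates $y_i$. We put $n_j=\#\{i:d_i=j\}$ and $K_n=\#\{j:n_j>0\}$. The prior is $\Pi$ and the posterior is $\Pi_n$. Limits of posterior probabilities, and the symbols $O_P$ and $o_P$, refer to sampling from $f_0$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Finally,

$$L=\log n,\qquad \Lambda(p)=-\log(1-p).$$

The weights are positive and strictly decreasing in $j$, and $p\mapsto(w_j(p))_j$ is continuous in $\ell^1$. The first weight $w_1(p)=E(1/r)$ increases strictly from $0$ to $1$. Moreover,

$$w_j(p)\ge \frac{p^s(1-p)^{j-1}}{j},\qquad \sum_{l\ge j}w_l(p)\le Cj^{s-1}e^{-j\Lambda(p)},\qquad w_1(p)\le\sqrt p,\tag{3}$$

with $C$ uniform on compact subsets of $(0,1)$. The first bound keeps one term of (2), and the second uses $\sum_{l\ge j}w_l\le P(r\ge j)$. For the third, $r$ is stochastically smallest at $s=1$, where $w_1=p\log(1/p)/(1-p)\le\sqrt p$.

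For $\sigma\in\{1,\dots,k\}^{\mathbb N}$, let $m_\sigma(p)$ be the vector with entries $\sum_{j:\sigma_j=h}w_j(p)$, $h=1,\dots,k$. We call $p\in(0,1)$ *feasible*, and $\sigma$ a *coding* of $p$, if $m_\sigma(p)=a$. Such problems go back to Kakeya [1914]. For geometric weights the attainable vectors form the Sierpiński gaskets studied by Broomhead et al. [2004].

**Proposition 1.**

(i) *Every $p\le k^{-2}$ is feasible. If $s\ge2$, every $p\le 1/k$ is feasible.*

(ii) *There is a largest feasible value $p^*<1$. For each $\sigma$, the solutions of $m_\sigma(p)=a$ are isolated in $(0,1)$.*

(iii) *If $s=2$, and either $k=2$ or all the $a_h$ are equal, then $p^*=\max_h a_h$.*

(iv) *If $k\ge3$, then $\Lambda(p^*)\le(\log k)/(k-2)$ for Lebesgue almost every $a$.*

*Proof.* (i) Suppose that $kw_j\le\sum_{l\ge j}w_l$ for all $j$. Take $k$ bins with capacities $a_h$, and place each weight in turn in the bin with the most room. The weight always fits, and the total room tends to zero, so a coding results.

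Consecutive terms $\pi(r;s,p)/r$ have ratio $(1-p)(r+s-1)/(r+1)$. For $s\ge2$ this gives $w_{j+1}\ge(1-p)w_j$, hence $\sum_{l\ge j}w_l\ge w_j/p$. For $s<2$ the ratio increases with $r$, so the terms and their tail sums $w_j$ are log-convex. Hence $\sum_{l\ge j}w_l\ge w_j/w_1\ge w_j/\sqrt p$.

(ii) The map $(\sigma,p)\mapsto m_\sigma(p)$ is continuous and the space of sequences is compact. The feasible set is therefore closed in $(0,1)$. It stays away from $1$, because feasibility requires $w_1(p)\le\max_ha_h$. Next,

$$m_\sigma(p)=\sum_r\pi(r;s,p)\,b_r,$$

where $b_r$ is the vector of relative frequencies of $\sigma_1,\dots,\sigma_r$. Thus $m_\sigma$ is analytic on $(0,1)$. It tends to a vertex of the simplex as $p\to1$, so it is not identically $a$.

(iii) We have $p^*=w_1(p^*)\le\max_h a_h$. For equal proportions, (i) gives equality. For $k=2$, assign $w_1$ to the larger component and all other weights to the smaller one.

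(iv) Let $K\subset(0,1)$ be a compact interval on which $\Lambda\ge\Lambda_0>(\log k)/(k-2)$. By the last display, the curves $m_\sigma(K)$ have uniformly bounded length. By (3), they all lie within $\delta_J=CJ^{s-1}e^{-J\Lambda_0}$ of $k^J$ such curves. Their union therefore has $(k-1)$-dimensional volume at most $Ck^J\delta_J^{k-2}$, which tends to zero. Countably many intervals $K$ suffice. ∎

Let $\ell_n(G)=\sum_i\log(f_G/f_0)(y_i)$, and let $Z_n=\int e^{\ell_n}d\Pi$ be the marginal likelihood ratio. For an event $B$, which may involve $p$, the atoms, the memberships and the data, write

$$N_n(B)=Z_n\Pi_n(B).$$

Let $\bar P$ be the joint law of these variables under the Bayesian model. The next lemma is a standard device of posterior asymptotics [Ghosal and van der Vaart, 2017, Chapters 6 and 8].

**Lemma 1.** *For any events $B_n$, $N_n(B_n)=O_P(\bar P(B_n))$. If $t$ is a bounded function and $n\varepsilon_n^2\to\infty$, then*

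$$N_n\Big(\Big|\int t\,(f_G-f_0)\Big|>\varepsilon_n\Big)=O_P\big(e^{-cn\varepsilon_n^2}\big),$$

*where $c$ depends only on $\sup|t|$.*

*Proof.* By Fubini's theorem, the expectation of $N_n(B_n)$ under $f_0$ is $\bar P(B_n)$. For the second claim, intersect the event with $\{|n^{-1}\sum_it(y_i)-\int tf_0|\le\varepsilon_n/2\}$, whose probability under $f_0$ tends to one. Hoeffding's inequality, applied given $G$, bounds the $\bar P$-probability of the intersection. ∎

**Lemma 2.** *Assume (L) or (LS). For every compact $K\subset(0,1)$ and every weak neighborhood $\mathcal V$ of $G_0$,*

$$N_n(p\in K,\ G\notin\mathcal V)=O_P(e^{-cn}).$$

*Under (L), the restriction $p\in K$ can be dropped.*

The proof is in Appendix A.

## 3 Asymptotic behavior of the posterior

Every feasible $p$ reproduces $f_0$ exactly, so the choice among these values falls to the prior. An atom of weight $w_j$ must lie within about $n^{-1/4}w_j^{-1/2}$ of the true support. The prior cost of these constraints is smallest when the weights decay as fast as possible.

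**Theorem 1.** *Assume (L) and put $\Lambda^*=\Lambda(p^*)$. Then*

$$\log Z_n=-\{1+o_P(1)\}\,\frac{D(\log n)^2}{16\Lambda^*}.\tag{4}$$

*For every $\eta>0$ and $J\ge1$, the following hold with posterior probability tending to one:*

(i) $|p-p^*|<\eta$;

(ii) *for some coding $\sigma$ of $p^*$, $|x_j-\theta_{\sigma_j}|<\eta$ for all $j\le J$;*

(iii) *$|n_j/n-w_j(p^*)|<\eta$ for all $j\le J$;*

(iv) $|K_n/\log n-1/\Lambda^*|<\eta$.

*Proof.* **Lower bound on $Z_n$.** Fix a coding $\sigma$ of $p^*$. Put $u_j=x_j-\theta_{\sigma_j}$ and $J_n=\lceil2L/\Lambda^*\rceil$. Call the first index with $\sigma_j=h$ the *leader* of block $h$. For a small fixed $\delta>0$, let $B$ be defined by

- $|p-p^*|\le1/n$;
- $|u_j|^2\le\min\{\delta^2,(\sqrt n\,Lw_j)^{-1}\}$ for each $j\le J_n$ that is not a leader;
- $\big|\sum_{j\le J_n,\,\sigma_j=h}w_ju_j\big|\le n^{-1/2}$ for each $h$.

The non-leaders satisfy $\sum w_j|u_j|^2\le Cn^{-1/2}$. By the Cauchy–Schwarz inequality, the last condition places each leader in a ball of radius at least $n^{-1/2}$, lying within $O(n^{-1/4})$ of $\theta_h$. Hence, by (3),

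$$\log\Pi(B)\ge-\frac D2\sum_{j\ge1}\Big(\frac L2-j\Lambda^*\Big)_+-O(L\log L)=-\frac{DL^2}{16\Lambda^*}-O(L\log L).$$

Let $\bar f=\sum_{j\le J_n}w_j\kappa(\cdot;x_j)$, and let $\varphi$ be the standard normal density. On $B$, the mass and the first two moments of each block differ from their true values by $O(n^{-1/2})$. Taylor's formula gives $|\bar f-f_0|\le Cn^{-1/2}e^{C|y|}\varphi$. Also $\bar f\ge ce^{-C|y|}\varphi$ and $\int\bar f\ge1-1/n$. Since $f_G\ge\bar f$,

$$\int f_0\log\frac{f_0}{f_G}\le\int\frac{(f_0-\bar f)^2}{\bar f}+\int(f_0-\bar f)\le\frac Cn .$$

Together with $E(\ell_n)_+\le Ee^{\ell_n}=1$, this shows that $E|\ell_n(G)|\le C$ on $B$. Jensen's inequality for the prior conditioned on $B$ gives

$$\log Z_n\ge-\frac{DL^2}{16\Lambda^*}-O_P(L\log L).\tag{5}$$

**Upper bound on the prior mass.** Define

$$g(x)=\prod_{h=1}^k\big(1-e^{-|x-\theta_h|^2/(4k)}\big).\tag{6}$$

This function is comparable to $\min\{1,\min_h|x-\theta_h|^2\}$. It is a constant plus a linear combination of Gaussian functions of variance at least $2$. Therefore $g(x)=\int t(y)\kappa(y;x)\,dy$ for a bounded $t$. By Lemma 1 and (5), the event

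$$H_n=\Big\{\sum_jw_jg(x_j)\le L^2/\sqrt n\Big\}$$

has posterior probability tending to one. We claim that, for each $q\in(0,1)$,

$$\sup_{p\le q}\Pi(H_n\mid p)\le\exp\Big\{-\frac{DL^2}{16\Lambda(q)}+O(L\log L)\Big\}.\tag{7}$$

If $p<L^{-6}$, then $\sum_jw_j^2\le w_1\le L^{-3}$. Since $\int g\,d\nu_0>0$, Hoeffding's inequality gives the stronger bound $e^{-cL^3}$.

If $L^{-6}\le p\le q$, then (3) gives $w_j\ge L^{-C}e^{-j\Lambda(q)}$ for all $j\le L/(2\Lambda(q))$. On $H_n$, each of these atoms satisfies $g(x_j)\le L^Ce^{j\Lambda(q)}n^{-1/2}$. The atoms are independent and $\nu_0(g\le z)\le Cz^{D/2}$. Multiplying the probabilities proves (7).

**Proof of (i), (ii) and (4).** Lemma 1, (5) and (7) give $\Pi_n(p\le p^*-\eta)\to0$.

Now consider any sequence of measures of the form (1)–(2) that converges weakly to $G_0$, with weight parameters converging to some $p>0$. We have $p<1$, because $G_0$ is not a point mass. Each fixed atom has weight bounded away from zero, so it approaches the true support. Along a diagonal subsequence, $x_j\to\theta_{\sigma_j}$ for every $j$, and $\sigma$ is a coding of $p$. In particular $p\le p^*$.

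Consequently, some weak neighborhood of $G_0$ contains no measure with $p\ge p^*+\eta$. Likewise, (ii) holds whenever $G$ is close enough to $G_0$ and $p$ is close enough to $p^*$. Lemma 2 and (5) now prove (i) and (ii).

It follows that $Z_n=\{1+o_P(1)\}N_n(H_n,\ p\le p^*+\eta)$. Lemma 1 and (7), with $\eta$ arbitrarily small, give the upper bound in (4).

**Proof of (iii) and (iv).** Under $\bar P$, given $p$ and the atoms, the $d_i$ are iid with probabilities $w_j(p)$. Thus (iii) follows from Hoeffding's inequality, Lemma 1, (5) and (i).

For (iv), fix $\beta\in(0,1)$ and let $|p-p^*|\le\eta'$, where $\eta'$ is small in terms of $\beta$. By (3), every $j\le(1-\beta)L/\Lambda^*$ has $w_j\ge n^{-1+\beta/2}$. All these indices are occupied, except with probability at most $CL\exp(-n^{\beta/2})$.

The indices above $(1+\beta)L/\Lambda^*$ have total weight at most $n^{-1-\beta/2}$. The probability that they receive $\lceil\beta L\rceil$ or more observations is at most $\exp(-\beta^2L^2/2)$. Hence

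$$(1-\beta)L/\Lambda^*-1\le K_n\le(1+\beta)L/\Lambda^*+\beta L$$

outside an event $F_n$ of conditional probability at most $2\exp(-\beta^2L^2/2)$. By (7),

$$\bar P(F_n,\ H_n,\ |p-p^*|\le\eta')\le\exp\Big\{-\frac{\beta^2L^2}2-\frac{DL^2}{16\Lambda(p^*+\eta')}+o(L^2)\Big\}.$$

For small enough $\eta'$, this is negligible against the lower bound (5) on $Z_n$. Lemma 1 completes the proof, since $\beta$ is arbitrary. ∎

Thus the fitted cluster frequencies do not estimate the true proportions. Every fixed cluster retains a positive fraction of the sample.

For geometric weights and $k$ equal proportions, $K_n/\log n\to1/\log\{k/(k-1)\}$, which is about $9.5$ when $k=10$. Increasing $s$ offers limited relief. By Proposition 1, for $s\ge2$, $k\ge3$ and almost every $a$, the limit lies between $(k-2)/\log k$ and $k$.

## 4 Convergence of the sampling schemes

### 4.1 A class of samplers

A *state* consists of $p$, the atoms, the memberships and any auxiliary variables. We call a Markov chain a *conditional sampler* if each step leaves the augmented posterior invariant and each transition is of one of two types.

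- **Type I.** At most $\sqrt n$ memberships change. Everything else may change arbitrarily.
- **Type II.** The parameter $p$ is unchanged and at most two atoms change. Everything else may change arbitrarily.

Reversibility is not required. In the Gibbs sampler of De Blasi et al. [2020, Section 4], the updates of the atoms, the auxiliary integers and $p$ are of type I, and the update of the memberships is of type II. The class also contains slice samplers and samplers that integrate out the atoms and update one membership at a time. Moves that exchange two labels are of type II.

Choose $\omega$ such that, with $t(y)=e^{\mathrm i\omega\cdot y}$, the function $T(x)=\int t(y)\kappa(y;x)\,dy$ takes distinct values at the $\theta_h$. Almost every $\omega$ will do. Choose open neighborhoods $U_h$ of the $\theta_h$ whose images under $T$ are at mutual distance at least $b>0$.

Given a compact interval $K\subset(0,1)$, put

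$$\gamma_J=\min_{p\in K}\min_{j\le J}\{w_j(p)-w_{j+1}(p)\}>0 .$$

A state is *$(J,\zeta)$-regular* if

**(R1)** either $p\notin K$, or $|G(U_h)-a_h|\le\zeta$ for all $h$;

**(R2)** for all $j\le J$, $\ |n_j/n-w_j|\le\zeta$ and $\big|n^{-1}\sum_{i:d_i=j}t(y_i)-w_jT(x_j)\big|\le\zeta$.

Under $\bar P$, the pairs $(d_i,y_i)$ are iid given $p$ and the atoms. Hoeffding's inequality and Lemma 1 therefore give

$$N_n(\text{(R2) fails})=O_P\big(Je^{-cn\zeta^2}\big),\tag{8}$$

also when $J$ and $\zeta$ depend on $n$. The following deterministic lemma provides the bottleneck.

**Lemma 3.** *Let $\sigma$ be a coding of a feasible $p_0$, and let $\eta>0$. There are intervals*

$$p_0\in(p_-,p_+)\subset K\subset(p_0-\eta,p_0+\eta),$$

*with $K$ compact in $(0,1)$, and constants $J_0,c_0>0$ with the following property. Let $J\ge J_0$, let $\tau\in\{1,\dots,k\}^J$ agree with $\sigma$ up to index $J_0$, and let $n^{-1/2}\le\zeta\le c_0\gamma_J$. Then no transition of type I or II between $(J,\zeta)$-regular states leaves the set*

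$$A_\tau=\{p_-<p<p_+,\ \ x_j\in U_{\tau_j}\text{ for all }j\le J\}.$$

*Proof.* By Proposition 1(ii), choose $p_-<p_0<p_+$ close to $p_0$ with $m_\sigma(p_\pm)\ne a$. There are small $\delta,\alpha>0$ such that

$$\|m_\sigma(p)-a\|_\infty\ge\alpha\quad\text{whenever }|p-p_-|\le\delta\text{ or }|p-p_+|\le\delta.$$

Set $K=[p_--\delta,p_++\delta]$, and choose $J_0$ such that $\sum_{j>J_0}w_j<\alpha/2$ on $K$. Take $c_0<\min(\alpha/2,\,1/k,\,b/6)$. Since $w_1$ is continuous and strictly increasing, we may also require that $p\in K$ and $|w_1(p')-w_1(p)|\le3c_0$ imply $|p'-p|<\delta$.

A regular state in $A_\tau$ satisfies $\|m_\sigma(p)-a\|_\infty<\zeta+\alpha/2<\alpha$. Hence

$$p_-+\delta<p<p_+-\delta.\tag{9}$$

In any regular state with $p\in K$, the mass outside $\bigcup_hU_h$ is at most $k\zeta<w_J$. So the first $J$ atoms lie in $\bigcup_hU_h$. Below, primes denote the state after the transition.

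For a transition of type I, (R2) gives, for $j\le J$,

$$|w_j'-w_j|\le3\zeta,\qquad |w_j'T(x_j')-w_jT(x_j)|\le3\zeta .$$

The case $j=1$ and (9) show that $p'\in(p_-,p_+)$. Moreover $|T(x_j')-T(x_j)|\le6\zeta/w_j<b$. As $x_j'$ lies in one of the $U_h$, it lies in $U_{\tau_j}$.

For a transition of type II, $p'=p$. Suppose that some $x_j$ with $j\le J$ leaves $U_{\tau_j}$. Then $G(U_{\tau_j})$ changes by $-w_j$, or by $-w_j\pm w_l$ for some $l\ne j$. In every case the change has modulus at least $\gamma_J>2\zeta$, which contradicts (R1). ∎

### 4.2 Exponential trapping

We say that a sampler is *started from* a law for $(p,x_1,x_2,\dots)$ if the remaining variables are initially drawn from their conditional posterior.

**Theorem 2.** *Assume (L) or (LS). Let $p_0$ be any feasible value and let $\eta>0$. There are a constant $c>0$ and a set $B$ with $\Pi(B)>0$, neither depending on $n$, such that every conditional sampler started from $\Pi(\cdot\mid B)$ satisfies*

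$$P\Big(|p^{(v)}-p_0|<\eta\ \text{ and }\ \|f_{G^{(v)}}-f_0\|_1<\eta\ \text{ for all steps }v\le e^{cn}\ \Big|\ y_1,\dots,y_n\Big)\to1\tag{10}$$

*in probability. Consequently:*

(i) *if the sampler is started from the prior, the event in (10) has probability at least $\Pi(B)-o_P(1)$;*

(ii) *for some $c>0$, the total variation mixing time of every conditional sampler is at least $e^{cn}$, with probability tending to one;*

(iii) *under (L), there are $c,c'>0$ such that a sampler started from the prior is at total variation distance at least $c'$ from the posterior at all steps $v\le e^{cn}$, with probability tending to one.*

*Proof.* Fix a coding $\sigma$ of $p_0$. Apply Lemma 3 with $J=J_0$, $\tau=(\sigma_1,\dots,\sigma_{J_0})$ and $\zeta=c_0\gamma_{J_0}$. Choose a weak neighborhood $\mathcal V$ of $G_0$ on which $\|f_G-f_0\|_1<\eta$ and $|G(U_h)-a_h|\le\zeta$ for all $h$.

Call a state *bad* if (R2) fails, or if $p\in K$ and $G\notin\mathcal V$. All other states are regular. By (8) and Lemma 2, there is $c>0$ with

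$$N_n(\text{bad})=O_P(e^{-3cn}).\tag{11}$$

Let $B\subset A_\tau$ be the set on which $|p-p_0|<\delta'$ and $x_j$ is within $\delta'$ of $\theta_{\sigma_j}$ for all $j\le J'$, where $J'$ is large and $\delta'$ is small. Then $\Pi(B)>0$. Put $\bar a_h=\sum_{j\le J',\,\sigma_j=h}w_j$. The log-sum inequality bounds the Kullback–Leibler divergence:

$$\mathrm{KL}(f_0,f_G)\le\sum_ha_h\log\frac{a_h}{\bar a_h}+\max_{j\le J'}\mathrm{KL}\big(\kappa(\cdot;\theta_{\sigma_j}),\kappa(\cdot;x_j)\big).$$

Fix $J'$ and $\delta'$ so that the right side is less than $c$ on $B$. By the law of large numbers and Fubini's theorem, the set $B_n=B\cap\{\ell_n\ge-cn\}$ satisfies $\Pi(B_n\mid B)\to1$ in probability.

On $B_n$, the density of the initial law with respect to the posterior is

$$Z_ne^{-\ell_n}/\Pi(B)\le Z_ne^{cn}/\Pi(B).$$

Every step preserves the posterior. So the probability of starting in $B_n$ and being in a bad state at any given step is at most $e^{cn}N_n(\text{bad})/\Pi(B)$. By (11) and a union bound, with probability tending to one no bad state occurs up to step $e^{cn}$. Lemma 3 then keeps the chain in $A_\tau$, with $G\in\mathcal V$. This proves (10) and (i).

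For (ii), apply (10) to two feasible values with disjoint $\eta$-neighborhoods. The laws of the two chains remain at distance $1-o_P(1)$, so one of them is at distance at least $1/2-o_P(1)$ from the posterior.

For (iii), choose a feasible $p_0$ and $\eta$ with $p_0+\eta<p^*$, and combine (i) with Theorem 1(i). ∎

For $s\ge2$, every $p_0\in(0,1/k]$ is feasible. A long run can therefore appear to settle anywhere in this interval, whereas under (L) the posterior has the single limit $p^*$. By (R2), the reported cluster frequencies follow the trapped value of $p$.

The fitted density is accurate throughout. Monitoring its Hellinger distance from $f_0$, as in De Blasi et al. [2020, Section 5.2], therefore cannot certify convergence of the chain.

## 5 Starting from the posterior: the two-component case

Under (L), the traps away from $p^*$ have vanishing posterior probability, and one might hope to avoid them by a good initialization. We now show that the bulk of the posterior can itself be fragmented.

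In this section we assume (L) with $D=1$, $k=2$ and $s=2$. The base measure is supported on a compact interval $I$, has a density bounded away from zero and infinity on $I$, and $\theta_1,\theta_2$ are interior points. Let $\sigma_j(x)$ be the index of the true component nearest to $x_j$, and put $u_j=x_j-\theta_{\sigma_j(x)}$.

**Theorem 3.** *Under these assumptions, fix $\varepsilon\in(0,1/3)$. Let $J_n=\lfloor\varepsilon L/\Lambda^*\rfloor$ and $S=(\sigma_1(x),\dots,\sigma_{J_n}(x))$. Then:*

(i) *$\max_\tau\Pi_n(S=\tau)\to0$ in probability;*

(ii) *for any conditional sampler started from the posterior, $S$ remains constant for $\exp(n^{1-3\varepsilon})$ steps, with probability tending to one.*

*Proof.* By Proposition 1(iii), $p^*=\max(a_1,a_2)$. Its codings assign the first atom to one component and all the others to the other component. There are at most two such codings.

**Two estimates.** Define

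$$\rho(G,G')=\sup\Big\{\Big|\int\psi\,d(G-G')\Big|:\ \|\psi\|_{C^3(I)}\le1\Big\}.$$

Given such a $\psi$, choose a cubic $Q$ such that $Q(x)e^{-x^2/4}$ matches $\psi$ and $\psi'$ at $\theta_1$ and $\theta_2$. Its coefficients are bounded, and the remainder is at most $Cg$ in modulus on $I$, with $g$ as in (6). The functions $g$ and $x^re^{-x^2/4}$, $r\le3$, are all convolutions of $\varphi$ with bounded functions. Lemma 1 therefore gives

$$N_n\big(\rho(G,G_0)>z_n\big)=O_P\big(e^{-cnz_n^2}\big)\qquad\text{if }nz_n^2\to\infty.\tag{12}$$

Next, let $W_n(x)=\sum_i\{\varphi(y_i-x)/f_0(y_i)-1\}$. Its derivatives of orders $0$ to $4$ are centered, with variance $O(n)$ uniformly on $I$. Sobolev's inequality gives $\|W_n\|_{C^3(I)}=O_P(\sqrt n)$. With $f_z=zf_G+(1-z)f_{G'}$, and with $f_{G_0}$ denoting the true density,

$$\ell_n(G)-\ell_n(G')=\int W_n\,d(G-G')+\int_0^1\sum_i\frac{(f_G-f_{G'})(f_{G_0}-f_z)}{f_{G_0}f_z}(y_i)\,dz .$$

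Every mixture over $I$ is at least $ce^{-C|y|}\varphi(y)$, and $|f_G-f_{G'}|\le Ce^{C|y|}\varphi(y)\rho(G,G')$. Also $\sum_ie^{C|y_i|}=O_P(n)$. Thus, outside a set of samples of arbitrarily small probability, there is a constant $M$ such that, for all $G,G'$ on $I$,

$$|\ell_n(G)-\ell_n(G')|\le M\big\{\sqrt n+n\rho(G,G_0)+n\rho(G',G_0)\big\}\,\rho(G,G').\tag{13}$$

**Proof of (ii).** Apply Lemma 3 to each coding of $p^*$, with $\eta$ so small that $\gamma_{J_n}\ge n^{-1.2\varepsilon}$ for large $n$. Take the $U_h$ to be small intervals around the $\theta_h$, and let $J=J_n$ and $\zeta=n^{-1.4\varepsilon}$.

Bounding the indicator of $U_h$ above and below by smooth functions gives $|G(U_h)-a_h|\le C\rho(G,G_0)$. By (5), (8) and (12), the posterior probability of an irregular state is $O_P(\exp(-cn^{1-2.8\varepsilon}))$. Hence, with probability tending to one, a stationary chain visits only regular states during $\exp(n^{1-3\varepsilon})$ steps.

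By Theorem 1(i)–(ii) and regularity, the initial state lies, with probability tending to one, in a set $A_\tau$ covered by Lemma 3. The chain then never leaves that set.

**Proof of (i).** We construct many distinct modifications of each string $\tau$ whose total posterior probability greatly exceeds that of $\tau$.

Choose $\eta$ small and $J_0$ so large that $\sum_{j>J_0}|dw_j/dp|\le1/2$ for $|p-p^*|\le2\eta$. Let $\mathcal G$ be the event

$$\rho(G,G_0)\le M_1L/\sqrt n,\qquad|p-p^*|\le\eta,\qquad\sigma_2(x)=\dots=\sigma_{J_0}(x)\ne\sigma_1(x).$$

For large $M_1$, (5), (12) and Theorem 1 give $\Pi_n(\mathcal G)\to1$. On $\mathcal G$, testing against $g$ gives

$$\sum_jw_ju_j^2\le CL/\sqrt n .\tag{14}$$

Consider the disjoint pairs $(m,m+1)$ with $m$ even and $J_n/2\le m<J_n$. There are at least $cL$ of them, and for small $\eta$ their weights lie between $n^{-1.2\varepsilon}$ and $n^{-0.4\varepsilon}$. Put

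$$\xi=\big(\sqrt{w_m}\,u_m,\ \sqrt{w_{m+1}}\,u_{m+1}\big),$$

and call $m$ *light* if $|\xi|^2\le M_2/\sqrt n$. By (14), at least half of these indices are light if $M_2$ is large.

Fix $\tau$ and $m$. On $\mathcal G\cap\{S=\tau,\ m\text{ light}\}$, define a map in three steps. A *block* is the set of atoms carrying a given label.

1. *Change the labels.* If $\tau_m\ne\tau_{m+1}$, exchange the two labels and the two coordinates of $\xi$. If $\tau_m=\tau_{m+1}$, write $\xi=|\xi|(\sin\alpha,\cos\alpha)$ with $\alpha\in(-\pi,\pi]$, replace $\alpha$ by $\alpha/\sqrt L$, and switch the label of atom $m$. The new offsets tend to zero, so the new labels are again the nearest components. The Jacobian is $1$ or $L^{-1/2}$. The sum $\sum w_ju_j^2$ over each block changes by at most $C/(\sqrt nL)$.

2. *Restore the block masses.* For fixed labels, the mass of the block of atom $1$ has derivative in $[1/2,3/2]$ with respect to $p$. So there is a unique nearby $p'$ at which the new labels give the original masses. It satisfies $|p'-p|\le Cw_m$ and $dp'/dp\in[1/3,3]$. The new weights obey $|w_j'-w_j|\le CL^2w_mw_j$ for $j\le L^2$, and the remaining weights sum to $O(e^{-cL^2})$.

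3. *Restore the first moments.* Atoms $1$ and $2$ belong to different blocks. Move them so that $\sum w_ju_j$ over each block regains its original value. By (14) and the bounds above, each moves by $O(\sqrt{w_m}\,n^{-1/4})$. The Jacobian is $w_1w_2/(w_1'w_2')$.

For given $\tau$ and $m$ the map is injective. Indeed, the first two steps do not involve $u_1,u_2$ and can be inverted, after which the third can be inverted. The map changes only five coordinates, its Jacobian is at least $c/\sqrt L$, and it changes their prior density by a bounded factor.

Let $G'$ be the image of $G$. For $\|\psi\|_{C^3(I)}\le1$, put

$$R_h(u)=\psi(\theta_h+u)-\psi(\theta_h)-\psi'(\theta_h)u .$$

Block masses and first moments agree, so $\int\psi\,d(G'-G)$ equals the change in $\sum_jw_jR_{\sigma_j}(u_j)$. The three steps contribute as follows.

- Since $R_h(u)=\psi''(\theta_h)u^2/2+O(|u|^3)$, step 1 contributes at most $C/(\sqrt nL)+Cn^{-3/4+0.6\varepsilon}$.
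- Since $|R_h(u)|\le u^2$, step 2 contributes at most $CL^3w_m/\sqrt n+Ce^{-cL^2}$.
- Since $|R_h'(u)|\le|u|$, step 3 contributes at most $C\sqrt{Lw_m}/\sqrt n$.

Therefore $\rho(G,G')\le C/(\sqrt nL)$. By (13), the likelihood changes by a bounded factor.

The image has a string $\tau^{(m)}\ne\tau$ that differs from $\tau$ only within the pair $(m,m+1)$. These strings are distinct for distinct $m$. By the change of variables formula,

$$1\ge\sum_m\Pi_n(S=\tau^{(m)})\ge\frac c{\sqrt L}\sum_m\Pi_n(\mathcal G,\ S=\tau,\ m\text{ light})\ge c'\sqrt L\;\Pi_n(\mathcal G,\ S=\tau).$$

The constants do not depend on $\tau$. Hence $\max_\tau\Pi_n(S=\tau)\le\Pi_n(\mathcal G^c)+C/\sqrt L$ whenever (13) holds, which proves (i). ∎

## 6 Concluding remarks

Ordering the weights removes the symmetry between labels. Tying all the weights to one parameter introduces a different kind of multimodality, because each way of assembling the true proportions becomes a separate solution. These solutions have the same density but different partitions, and exchanging labels does not connect them.

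The results are asymptotic, and the constant in the exponent of Theorem 2 may be small. They are compatible with the good density estimates reported for these models at moderate sample sizes. They do show that the sampled weights and partitions cannot be validated by the quality of the density fit.

Several cases are not covered. Theorem 1 requires a known covariance. For unknown covariances, Theorem 2 requires bounded means, so a normal–gamma base measure must be truncated in the mean. We have not treated the Poisson weights of De Blasi et al. [2020], or Theorem 3 for $k\ge3$. Finally, the lower bounds do not apply to tempering, or to moves that change many memberships together with $p$ or with more than two atoms. In the setting of Theorem 2, any sampler that mixes in subexponential time must go outside types I and II.

## A Proof of Lemma 2

It suffices to show that, within the stated class of mixing measures, weak convergence of the laws with densities $f_{G_m}$ to the law with density $f_0$ implies $G_m\to G_0$. In that case $G\notin\mathcal V$ forces $|\int t(f_G-f_0)|>\varepsilon$ for a fixed $\varepsilon>0$ and one of finitely many bounded continuous $t$, and Lemma 1 applies. Under (L), the implication follows by dividing characteristic functions by that of the kernel.

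Location–scale Gaussian mixtures are not identifiable in general; see Nguyen and Nguyen [2026]. Under (LS) we use the decay of the weights. The next argument is in the spirit of uniqueness theorems for Wolff–Denjoy series [Sibilev, 1996].

**Lemma 4.** *Let $(\mu_j,v_j)$ be a bounded sequence in $\mathbb R^2$, and suppose that $\sum_{j>N}|c_j|\le Ce^{-cN}$ for all $N$. If $\sum_jc_je^{\mu_jz+v_jz^2/2}=0$ for all $z\in\mathbb C$, then $\sum_jc_j\delta_{(\mu_j,v_j)}=0$.*

*Proof.* We may assume that $\sum_j|c_j|\le1$ and $|\mu_j|\le R$. For real $v$, define the entire function

$$F_v(z)=\sum_{v_j>v}c_je^{\mu_jz+(v_j-v)z^2/2}=-\sum_{v_j\le v}c_je^{\mu_jz+(v_j-v)z^2/2}.$$

Use the first sum when $\operatorname{Re}z^2\le0$ and the second otherwise. This gives $|F_v(z)|\le e^{R|\operatorname{Re}z|}$.

Suppose that $F_v\not\equiv0$ for a set of $v$ of positive Lebesgue measure. Then there are a rational $z_0>0$ and a bounded set $E$ of positive measure on which $|F_v(z_0)|$ is bounded below. The Poisson–Jensen inequality for $e^{-Rz}F_v(z)$ in the right half-plane gives

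$$\int_{\mathbb R}\frac{-\log|F_v(\mathrm iy)|}{1+y^2}\,dy\le C\qquad(v\in E),\tag{15}$$

with a nonnegative integrand.

For $y\ge1$, put $N=\lceil y\rceil$. At least half of $E$, in measure, is at distance $|E|/(4N)$ or more from $v_1,\dots,v_N$. For these $v$,

$$|F_v(\mathrm iy)|\le e^{-|E|y^2/(8N)}+Ce^{-cN}\le C'e^{-c'y}.$$

Integrating (15) over $E$ now contradicts the divergence of $\int^\infty dy/y$.

Thus $F_v\equiv0$ for almost every $v$. Approaching any $v_0$ from both sides through such values gives $\sum_{v_j=v_0}c_je^{\mu_jz}\equiv0$. Uniqueness of Fourier transforms finishes the proof. ∎

Now assume (LS), and let $G_m$ have weight parameters in $K$ and mixture laws converging weakly to that of $f_0$. Each fixed weight is bounded away from zero, so tightness bounds the covariance of each fixed atom. Along a subsequence, the weight parameter and all the atoms converge. The limit $G$ has exponentially decaying weights, bounded means and possibly singular covariances, and its mixture law has density $f_0$.

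Project the observations on a direction $e$. Comparing moment generating functions shows that every projected variance under $G$ is at most the largest projected variance under $G_0$. Lemma 4 therefore applies, and $G$ and $G_0$ have the same image under

$$(\mu,\Sigma)\mapsto(e\cdot\mu,\ e^\top\Sigma e).$$

Almost every $e$ separates any given finite set of parameters. Hence every atom of $G$ is one of the $\theta_h$, and the masses agree. So every subsequential limit is $G_0$, as required. ∎
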